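\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Sample--runtime trade-offs in single-index models\\ via graph expansions}
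\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the time needed to detect a single-index model depends on the number of samples. For spherically symmetric inputs, Joshi, Koubbi, Misiakiewicz and Srebro found that the best sample complexity and the best runtime can come from different harmonic degrees. They conjectured that a single algorithm cannot, in general, attain both. Their low-degree and statistical query bounds cannot decide this, since each constrains only one resource.

We prove the trade-off for two classes of low-degree tests that pay for both resources. The first makes adaptive queries for exact empirical averages and may reuse its data. For this class the conjecture holds with the predicted exponents. The second consists of arithmetic circuits whose products follow a tree on the data entries, and it includes fast matrix multiplication. Here a harmonic of degree $\ell$ and strength $\lambda$ costs $d^{3\ell/4}/\lambda$, the geometric mean of the low-degree and statistical query bounds, and the trade-off persists. In both classes the feasible exponents lie above a convex polygon determined by the harmonic spectrum, and every vertex is attained up to rounding. The underlying inequalities hold for every target that is hidden by a random rotation.
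\end{abstract}

\tableofcontents

\section{Introduction}

In a single-index model (SIM), the label depends on a high-dimensional input through one hidden direction. These models are a standard testing ground for the theory of efficient learning \cite{BGJ21,DPLB24}. With Gaussian inputs and generative exponent $k\geq2$, the conjectured optimal sample size is $d^{k/2}$, and it is attained in time nearly linear in the size of the data \cite{DPLB24}. There is then no reason to choose between saving samples and saving time.

Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS25} gave evidence that this is special to the Gaussian case. They introduced \emph{spherical SIMs},
\begin{equation}\label{eq:sim}
z\sim\mathrm{Unif}(\S^{d-1}),\qquad y\,|\,z\sim\nu_d(\,\cdot\,|\la w_*,z\ra),
\end{equation}
where we count the norm of the input, if it is observed, as part of the label. Let $Q_\ell$ be the normalized Gegenbauer polynomial of degree $\ell$. Set $\xi_\ell(y)=\E[Q_\ell(\la w_*,z\ra)|y]$ and $\lambda_\ell=\|\xi_\ell\|_{L^2}^2$. Their low-degree polynomial (LDP) bound on the sample size and their statistical query (SQ) bound on the runtime are
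\begin{equation}\label{eq:old}
\min_{\ell\geq1}\sM_\ell\quad\text{and}\quad\min_{\ell\geq1}\sQ_\ell,\qquad\text{where}\quad
\sM_\ell=\frac{d^{\ell/2}}{\lambda_\ell},\quad \sQ_\ell=\frac{d^{\ell}}{\lambda_\ell}.
\end{equation}
They constructed a model in which the two minima occur at very different degrees, and conjectured that no algorithm attains both \cite[Appendix A.1]{JKMS25}. The same phenomenon was later predicted for multi-index models \cite{LM26}.

The bounds \eqref{eq:old} cannot be combined into such a statement. The LDP bound charges nothing for evaluating a polynomial. The SQ model has no samples, and its translation into runtime assumes that each query is computed separately. Fast matrix multiplication violates that assumption, as is known from noisy parities \cite{Val15,KKK18}. This leaves the following questions:
\begin{quote}
\emph{Must a sample-optimal test be slow? If so, how slow? And does the trade-off survive when arithmetic can be shared between queries?}
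\end{quote}
We answer them for two classes of low-degree tests. Our starting point is that rotational symmetry writes the advantage of a test as a sum over graphs, whose vertices are samples and whose vertex degrees are harmonic degrees. The LDP bound measures the size of each term. We show that a cheap test can correlate with only a small part of each term, and that it loses a factor at every vertex.

\subsection{Summary of main results}

\paragraph*{Two cost models.}
A \emph{query program} adaptively asks for $q$ exact empirical averages over the same $m$ samples and pays $mq$. This is the accounting behind the runtimes of \cite{JKMS25}. A \emph{structured circuit} is an arithmetic circuit whose products follow a fixed binary tree on the entries of the data matrix. Linear operations are free, and a bilinear map costs only the dimension of its inputs. Lower bounds in this model therefore hold even if the matrix multiplication exponent is $\omega=2$.

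\paragraph*{Joint lower bounds.}
Put $\sT_\ell=d^{3\ell/4}/\lambda_\ell$. Theorems \ref{thm:circuit} and \ref{thm:query} show that a test of polylogarithmic degree has vanishing advantage if, for some $\gamma\in[0,1]$ and all $\ell$,
\begin{equation}\label{eq:new}
\underbrace{\Big(\frac{m}{\sM_\ell}\Big)^{1-\gamma}\Big(\frac{T}{\sT_\ell}\Big)^{\gamma}\leq d^{-\Omega(1)}}_{\text{structured circuits of size }T},
\qquad
\underbrace{\Big(\frac{m}{\sM_\ell}\Big)^{1-\gamma}\Big(\frac{mq}{\sQ_\ell}\Big)^{\gamma}\leq d^{-\Omega(1)}}_{\text{programs with }q\text{ queries}}.
\end{equation}
At $\gamma=0$ both are the LDP bound. At $\gamma=1$ the second turns the SQ runtime heuristic into a theorem about tests run on actual samples. The first then gives a circuit lower bound that can be polynomially larger than the optimal data set.

\paragraph*{The trade-off.}
Let $\ell_\star$ be the smallest minimizer of $\sM_\ell$. Table \ref{tab:main} gives the cost of the cheapest test and of the cheapest sample-optimal test. In the example of \cite{JKMS25}, which has an integer parameter $k$, these costs are $d^{8k}$ and $d^{10k}$ for query programs. This proves their conjecture for that class. For structured circuits, with $k$ even, the costs are $d^{7k}$ and $d^{7.5k}$. Thus,
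\begin{center}
\emph{Fast matrix multiplication changes the exponents, but does not remove the trade-off.}
\end{center}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c||c|c|}
\hline
Class of tests & Least cost, any sample size & Least cost, optimal sample size\\
\hline
Query programs & $\min_\ell\, d^{\ell}/\lambda_\ell$ & $d^{\ell_\star}/\lambda_{\ell_\star}$\\
\hline
Structured circuits & $\min_\ell\, d^{3\ell/4}/\lambda_\ell$ & $d^{3\ell_\star/4}/\lambda_{\ell_\star}$\\
\hline
\end{tabular}
\caption{Cost of detecting a spherical SIM. Each entry is a lower bound. Its exponent is exact when the relevant degree is divisible by $4$, and is within $3/4$ of the truth otherwise.}
\label{tab:main}
\end{table}

\paragraph*{Further consequences.}
Discarding the norm of a Gaussian input raises the circuit size from $d^{k/2+1}$ to at least $d^{3k/4}$, where $k$ is now the generative exponent. Also, although each bound in \eqref{eq:old} decouples across degrees, the trade-off between them does not. A test that mixes two degrees can reach the midpoint between their exponents, so the interpolation in \eqref{eq:new} is necessary.

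Like \eqref{eq:old}, our lower bounds concern detection and restricted classes of tests. They are unconditional within these classes, and they make no claim about arbitrary algorithms.

Section \ref{sec:setting} defines the two classes. Section \ref{sec:main} states the general bounds, and Section \ref{sec:sim} applies them to SIMs. All proofs are in the appendices.

\subsection{Related work}

The closest works are \cite{JKMS25,LM26}, which prove the two separate bounds \eqref{eq:old} and nearly match each of them by tensor unfolding \cite{MR14}. Brennan et al.~\cite{BBH21} compare the sample sizes predicted by the SQ and LDP frameworks, but do not distinguish between polynomial runtimes. Mardia, Verchand and Wein \cite{MVW24} combine the low-degree method \cite{KWB19} with a budget of non-adaptive edge queries for planted clique. We borrow the idea of adding a resource constraint to the low-degree method. Their bounds concern sublinear time, whereas our tests are adaptive and may read all the data.

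Information-theoretic trade-offs are known between samples, memory and passes \cite{DH24,PGV27}, and for adaptive matrix--vector queries \cite{SER18}. These allow unlimited computation on whatever is stored. They do not give the present trade-off, since in the example of \cite{JKMS25} such an algorithm needs to store only $O(d)$ samples.

Structured circuits are a version of structured decomposable circuits \cite{PD08}, and are close to the tensor network model of Austrin, Kaski and Kubjas \cite{AKK22}. That paper bounds the cost of \emph{exactly} evaluating a given multilinear map by the rank of one flattening, in the tradition of \cite{Nis91}. Its bounds for the Kruskal operator contain the square-root saving behind our exponent $3\ell/4$. We must instead rule out every polynomial with non-vanishing advantage, and this requires many flattenings at once.

Our analysis of query programs extends Abelson's observation that smooth protocols have low-rank derivatives \cite{Abe80}. The graph expansion is standard invariant theory \cite{CS06}, used for low-degree bounds in \cite{KMW24}. Our upper bounds are sample-split versions of tensor unfolding, in the spirit of color coding \cite{HS17}.

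\section{Setting and definitions}\label{sec:setting}

\begin{definition}[Spherical models]
A spherical model is any law $\P$ of a pair $(y,z)\in\mathcal Y\times\S^{d-1}$. For an orthogonal matrix $R$, let $\P_R$ be the law of $(y,Rz)$. Under the null $\P_0$, the label has the same marginal and $z$ is uniform and independent of it.
\end{definition}

This covers \eqref{eq:sim}, multi-index models, and targets that depend on all $d$ directions. The task is to distinguish $m$ samples of $\P_0$ from $m$ samples of $\P_R$, with $R$ Haar distributed. As usual in the LDP framework, we measure a statistic $F$ by
\[
\Adv(F)=\frac{\big|\E_R\E_{\P_R^{\otimes m}}F-\E_0F\big|}{\sqrt{\Var_0F}}.
\]
Independent randomness may be appended to the labels without changing any quantity below.

\paragraph*{Harmonic decomposition.}
Let $\cH_\ell(z)$ be the traceless part of $z^{\otimes\ell}$. We scale it so that $A\mapsto\la A,\cH_\ell\ra$ is an isometry from traceless symmetric tensors onto spherical harmonics of degree $\ell$. Tensor norms are Frobenius norms. Put
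\[
\Xi_\ell(y)=\E_\P[\cH_\ell(z)|y],\qquad \lambda_\ell=\E\|\Xi_\ell(y)\|^2 .
\]
For a SIM, $\|\Xi_\ell(y)\|=|\xi_\ell(y)|$, so this agrees with the introduction. If $\phi(y,z)$ is polynomial in $z$ and $\hat\phi_\ell(y)=\E_0[\phi\,\cH_\ell|y]$, then
\begin{equation}\label{eq:onesample}
\E_{\P_R}[\phi|y]-\E_0[\phi|y]=\sum_{\ell\geq1}\la\hat\phi_\ell(y),R^{\otimes\ell}\Xi_\ell(y)\ra .
\end{equation}

\paragraph*{Structured circuits.}
We present the inputs to a circuit as $x_i=\rho_iz_i$, with fresh independent radii $\rho_i\sim\chi_d$. This loses no information, and it makes the $md$ entries independent standard Gaussians under the null.

\begin{definition}[Structured circuits]\label{def:circuit}
Fix a rooted binary tree whose leaves partition the $md$ entries, each leaf holding entries of a single sample. A structured circuit assigns to each node $a$ an integer $r_a\geq0$ and a space $W_a$ of polynomials, as follows.
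\begin{itemize}
\item[(i)] If $a$ is a leaf, $W_a$ is spanned by $1$ and $r_a$ arbitrary polynomials in the entries of $a$.
\item[(ii)] If $a$ has children $a',a''$, then $W_a=W_{a'}+W_{a''}+\mathrm{span}\{fg:f\in U',g\in U''\}$, for some subspaces $U'\subseteq W_{a'}$ and $U''\subseteq W_{a''}$ of dimension at most $r_a$.
\end{itemize}
The output is any $F\in W_{\mathrm{root}}$ and the size is $\sum_ar_a$. The tree, the spaces and the output may depend arbitrarily on all the labels.
\end{definition}

The size is at most the number of features and multiplications in any implementation that follows the tree. The class contains linear recurrences over a stream, and sample-split power iteration run with any bilinear matrix multiplication algorithm. The restriction is that, above the leaves, all products split their variables according to one tree. In particular, the two factors of such a product never share an entry. Our second class allows this kind of reuse.

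\begin{definition}[Query programs]\label{def:query}
Fix a finite-dimensional space $\cF\ni1$ of functions $\phi(y,z)$. A $q$-query program acts on a linear functional $\zeta$ on $\cF$. In round $j\leq q$ it chooses $\phi_j\in\cF$, as a polynomial function of the earlier answers, and receives $\zeta(\phi_j)$. Its output $\Theta(\zeta)$ is a polynomial in the answers. The resulting statistic is $F=\Theta(\zeta)$ with $\zeta(\phi)=\sum_{i\leq m}\phi(y_i,z_i)$, and its cost is $mq$.

The program has parameters $(D,K)$ if $\deg\Theta\leq D$, and every $\phi\in\cF$ is a polynomial of degree at most $D$ in $z$ with $\|\phi\|_{L^{2D}(\P_0)}\leq K\|\phi\|_{L^2(\P_0)}<\infty$.
\end{definition}

The answers carry no adversarial error, and computation between queries is free. Suppose $\cF$ consists of polynomials of bounded degree, multiplied by a bounded number of bounded orthonormal label transformations. Then $K=\mathrm{poly}(D)$ by hypercontractivity \cite{Bec92}. This covers unnormalized power iteration on the unfolded harmonic tensors of \cite{JKMS25}, with or without removal of the diagonal.

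\section{Joint lower bounds for spherical models}\label{sec:main}

Both theorems are non-asymptotic and hold for every spherical model. We write $C$ for a universal constant.

\begin{theorem}[Structured circuits]\label{thm:circuit}
Let $F$ be the output of a structured circuit of size at most $T$, where $T\geq1$. Suppose $F$ has degree at most $D\leq d^{1/10}/C$ in the inputs. Fix $\gamma\in[0,1]$ and set
\[
p=2D+\log m,\qquad \vartheta_\ell=\Big(\frac{m}{d^{\ell/2}}\Big)^{1-\gamma}\Big(\frac{T}{d^{3\ell/4}}\Big)^{\gamma}.
\]
Then $\Adv(F)\leq e^{\eta}-1$, where
\[
\eta=\sum_{\ell=1}^D(CD^3)^\ell\,\|\Xi_\ell\|_{L^p}\max\big(\vartheta_\ell^{1/2},\vartheta_\ell^{1/6}\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:circuit}. To see where $3\ell/4$ comes from, consider an $\ell$-regular graph in the expansion. Each vertex contributes $\lambda_\ell d^{-\ell}$ to the squared advantage. Summing over its sample gives a factor $m$, and summing over its share of $\ell/2$ edges gives $d^{\ell/2}$. This is the LDP bound. Cutting the tree at a node costs a factor $T$, but removes every sum whose index appears on both sides of the cut. We show that, in an amortized sense, one cut per vertex removes the sum over its sample and half of its edges. What remains is $\lambda_\ell d^{-\ell}\cdot T\cdot d^{\ell/4}=T/\sT_\ell$.

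\begin{theorem}[Query programs]\label{thm:query}
Let $F$ be computed by a $q$-query program with parameters $(D,K)$, where $D^4\leq d$ and $m\geq3200K^4D^9q$. Fix $\gamma\in[0,1]$ and set
\[
q_\gamma=\max_{j=0,1,2,\ldots}\ \min(q,d^j)\,d^{-(1-\gamma)j}\ \leq\ q^\gamma .
\]
Then $\Adv(F)\leq4(e^{\eta}-1)$, where
\[
\eta=6K\sum_{\ell=1}^{D^2}D^{\ell+2}\Big(\frac{m\,q_\gamma\,\lambda_\ell}{d^{(1+\gamma)\ell/2}}\Big)^{1/2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:query}. It uses only one property of the program: through every point there is an affine subspace of codimension at most $q$ on which $\Theta$ is constant.

\section{Trade-offs in single-index models}\label{sec:sim}

We now consider a sequence of spherical SIMs with $d\to\infty$. All tests have polylogarithmic $D$ and $K$.

\begin{assumption}\label{ass}
There are $b_\ell\in[0,\infty]$, not all infinite, such that for each fixed $\ell$:
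\begin{itemize}
\item[(a)] $\lambda_\ell=d^{-b_\ell+o(1)}$;
\item[(b)] $\|\xi_\ell\|_{L^p}\leq d^{o(1)}\|\xi_\ell\|_{L^2}$ for every polylogarithmic $p$.
\end{itemize}
\end{assumption}

Exponents as in (a) always exist along a subsequence. Part (b) holds, for instance, if the label takes finitely many values with probabilities bounded below. It is not used in our lower bounds for query programs. Write
\[
\mu_\ell=b_\ell+\ell/2,\qquad \mu_\star=\min_\ell\mu_\ell,\qquad \ell_\star=\min\{\ell:\mu_\ell=\mu_\star\}.
\]
Let $\kappa=1/2$ for query programs and $\kappa=1/4$ for structured circuits, whose cost is their size. Define
\[
\cR_\kappa=\mathrm{conv}\big\{(\mu_\ell,\ \mu_\ell+\kappa\ell):b_\ell<\infty\big\}+\R_{\geq0}^2 .
\]

Call $(\mu,t)$ \emph{infeasible} if every sequence of tests with $m=d^{\mu+o(1)}$ and cost at most $d^{t+o(1)}$ has $\Adv\to0$. Call it \emph{achievable} if, for every $\eps>0$, some test of bounded degree with $m\leq d^{\mu+\eps}$ and cost at most $d^{t+\eps}$ has $\Adv\to\infty$ and, after thresholding, vanishing error probabilities.

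\begin{theorem}[The sample--runtime region]\label{thm:region}
Under Assumption \ref{ass}, the following hold in each of the two classes.
\begin{itemize}
\item[(i)] Every $(\mu,t)\notin\cR_\kappa$ is infeasible.
\item[(ii)] Every point $(\mu_\ell,\mu_\ell+\lceil\kappa\ell\rceil)$ with $b_\ell<\infty$ is achievable. For query programs, so is $(b_\ell+\ell,b_\ell+\ell)$.
\item[(iii)] If $k$ is even and $0<\mu_k-\mu_{3k}\leq k$, then the midpoint of $(\mu_k,\mu_k+\kappa k)$ and $(\mu_{3k},\mu_{3k}+3\kappa k)$ is achievable.
\end{itemize}
\end{theorem}

\begin{corollary}[The price of optimal sample size]\label{cor:price}
For every $\delta>0$ there is $\eps>0$ such that, with $m\leq d^{\mu_\star+\eps}$ samples, the advantage tends to zero for
\begin{itemize}
\item[(i)] structured circuits of size at most $d^{\mu_\star+\ell_\star/4-\delta}$;
\item[(ii)] programs with at most $d^{\min(\mu_\star,\lceil\ell_\star/2\rceil)-\delta}$ queries.
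\end{itemize}
\end{corollary}

The proofs are in Appendices \ref{app:tests} and \ref{app:region}. Since $\mu_\star\geq\ell_\star/2$, these statements give Table \ref{tab:main}. For even $\ell_\star$, no sample-optimal query program improves on the runtime exponent of harmonic tensor unfolding. For odd $\ell_\star$, that algorithm loses a factor $\sqrt d$ against $\sQ_{\ell_\star}$, and \cite{JKMS25,LM26} ask whether this can be avoided. Part (ii) shows that query programs cannot avoid it when $b_{\ell_\star}\geq1/2$. The odd case with $b_{\ell_\star}=0$ remains open.

\paragraph*{The conjectured example.}
The mixture in \cite[Appendix A.1]{JKMS25} has $\ell_\star=10k$ and $\mu_\star=5k$, while $\min_\ell\sQ_\ell\asymp d^{8k}$. By Corollary \ref{cor:price}, a sample-optimal query program costs $d^{10k-o(1)}$.

Here is a version with binary labels, for which Assumption \ref{ass}(b) is immediate. Polynomials $g$ of degree at most $\ell$ on the sphere satisfy $\|g\|_1\geq\|g\|_2^3/\|g\|_4^2\geq3^{-\ell}\|g\|_2$. Thus $Q_\ell$ is at $L^1$ distance at least $3^{-\ell}$ from the polynomials of lower degree. By duality there is $f_\ell:[-1,1]\to[-1,1]$ that is orthogonal to these polynomials and has $\la f_\ell,Q_\ell\ra\geq3^{-\ell}$. For $1\leq\ell_1<\ell_2$ and $b>0$, let $y\in\{\pm1\}$ satisfy
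\begin{equation}\label{eq:example}
\E[y|z]=\tfrac12\big(d^{-b/2}f_{\ell_1}+f_{\ell_2}\big)(\la w_*,z\ra).
\end{equation}
Then $b_\ell=\infty$ for $\ell<\ell_1$, $b_{\ell_1}=b$, $b_\ell\geq b$ for $\ell<\ell_2$, and $b_{\ell_2}=0$. So only the degrees $\ell_1$ and $\ell_2$ can give vertices of $\cR_\kappa$.

Take $(\ell_1,\ell_2,b)=(4k,10k,4k)$. The query exponents are those above. A structured circuit of size $d^{7k+\eps}$ succeeds with $d^{6k+\eps}$ samples, whereas a sample-optimal one needs size $d^{7.5k-o(1)}$.

\begin{remark}[Actual arithmetic cost]\label{rmk:fmm}
The only expensive steps in the circuits of Theorem \ref{thm:region}(ii) are matrix products of shape $(m,n,n)$ with $n=d^{\lceil\ell/4\rceil}$. For $n\leq m$ these take $mn^{\omega-1+o(1)}$ operations, which equals the size if $\omega=2$. In the example, $\omega<2.38$ \cite{CW90} already gives a structured circuit with $d^{7.38k}$ operations. So the separation from $d^{7.5k}$ also holds for true operation counts.

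When $4\,|\,\ell$, the rectangular bound $\omega(1,1,2)\leq25/8$ \cite{Uzn26,ABZ26} gives $\sT_\ell\, d^{\ell/32+\eps}$ operations. For $\ell=10k$ this is less than $d^{8k}$. The specific exponent $8k$ in the conjecture therefore belongs to the query accounting. What carries over to arithmetic cost is the separation.
\end{remark}

\paragraph*{Cooperation between degrees.}
Take $(\ell_1,\ell_2,b)=(k,3k,5k/4)$ in \eqref{eq:example}, with $k$ even. Then $\cR_\kappa$ has two vertices in both classes, and Theorem \ref{thm:region}(iii) attains the midpoint of the edge between them. This test uses too few samples for degree $k$ alone and too little time for degree $3k$ alone.

\paragraph*{Gaussian inputs.}
Consider a Gaussian SIM with finitely many labels and generative exponent $k\geq5$. If the norm is observed, one of the degrees $1,2$ has $\mu_\ell=k/2$, and the runtime is $d^{k/2+1}$ up to logarithms \cite[Section 4]{JKMS25}. If the norm is discarded, then $b_\ell\geq k-\ell$ for $\ell\leq k$ \cite[Lemma 2]{JKMS25}. Hence $b_\ell+3\ell/4\geq3k/4$ for all $\ell$, and every structured circuit needs size $d^{3k/4-o(1)}$. The norm thus gives a polynomial saving that matrix multiplication cannot replace.

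\section{Conclusion}

We proved lower bounds that constrain samples and runtime together. They establish the trade-off conjectured in \cite{JKMS25} for query programs. They also show that it persists for structured circuits, with $d^{3\ell/4}$ in place of $d^\ell$. Two directions remain.

\paragraph*{The full frontier.}
We attain the vertices of $\cR_\kappa$ up to rounding, and some midpoints. Other boundary points would need trees whose vertex degrees fit together exactly. We do not know the frontier when they do not.

\paragraph*{Wider classes of tests.}
It would be valuable to have one class with both the data reuse of Definition \ref{def:query} and the shared arithmetic of Definition \ref{def:circuit}. The obstacle in our proof is cancellation between circuits built on different trees.

\appendix

\section{Harmonic analysis and the graph expansion}\label{app:harmonic}

We use the following form of the Cauchy--Schwarz inequality. Let $f_1,f_2,\ldots$ be nonnegative arrays, each depending on some of a finite list of indices. If every index appears in at least two arrays, then
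\begin{equation}\label{eq:CS}
\sum_{\text{indices}}\ \prod_jf_j\leq\prod_j\|f_j\|_2 .
\end{equation}
To prove it, sum out one index at a time, replacing each array that contains the index by its $\ell^2$ norm in that index. An index that appears only once can be handled by adding the all-ones array, which costs the square root of its range.

Consider vertices $v=1,\ldots,s$, where $v$ carries $\ell_v\geq1$ \emph{legs}. A perfect matching $\pi$ of the $n=\sum_v\ell_v$ legs defines a multigraph. Let $L(\pi)$ be its number of loops. Let $\delta_\pi\in(\R^d)^{\otimes n}$ be the tensor whose entry is $1$ when matched legs have equal indices, and $0$ otherwise. There are at most $n^{n/2}$ matchings.

\begin{lemma}[Graph expansion]\label{lem:graph}
Let $A_v$ be traceless symmetric tensors of orders $\ell_v$, and suppose $n^2\leq d$. Then
\[
\E_R\bigotimes_vR^{\otimes\ell_v}A_v=\sum_\pi c_\pi\delta_\pi,\qquad
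|c_\pi|\leq2d^{-n/2}(n/d)^{L(\pi)/2}\prod_v\|A_v\|,
\]
with $c_\pi$ multilinear in the $A_v$.
\end{lemma}

\begin{proof}
The left side is invariant under the orthogonal group, so it lies in the span of the $\delta_\pi$ \cite{CS06}. It vanishes if $n$ is odd. The Gram matrix $\la\delta_\pi,\delta_{\pi'}\ra$ is entrywise nonnegative with diagonal $d^{n/2}$. By Wick's formula each of its row sums equals $\E\|g\|^n$ for a standard Gaussian $g\in\R^d$, and
\[
\E\|g\|^n=d(d+2)\cdots(d+n-2)\leq e^{1/4}d^{n/2}.
\]
Hence its inverse has $\ell^\infty\to\ell^\infty$ norm at most $2d^{-n/2}$. The inner product of the left side with $\delta_\pi$ is $\la\delta_\pi,\bigotimes_vA_v\ra$. This is zero if $\pi$ has a loop, and at most $\prod_v\|A_v\|$ in absolute value otherwise, by \eqref{eq:CS}. So $|c_\pi|\leq2d^{-n/2}\prod_v\|A_v\|$ for all $\pi$.

Now let $\{h,h'\}$ be a loop of $\pi$. Contracting the legs $h,h'$ annihilates the left side. The tensors of matchings on the remaining legs are linearly independent, so $dc_\pi+\sum_{\pi'}c_{\pi'}=0$. Here $\pi'$ runs over the $n-2$ matchings obtained by re-pairing $\{h,h'\}$ with one other pair of $\pi$, and each has $L(\pi')\geq L(\pi)-2$. Let $M=\max_\pi|c_\pi|(d/n)^{L(\pi)/2}$. If a matching with a loop attains this maximum, then $M\leq\frac{n-2}{n}M$, so $M=0$. Otherwise a loopless matching attains it, and the previous bound applies.
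\end{proof}

\begin{lemma}[Harmonics as Gaussian derivatives]\label{lem:radial}
Let $x\sim\mathsf N(0,I_d)$, $z=x/\|x\|$ and $\ell\geq1$. There are constants $|\kappa_{\ell,j}|\leq(\ell/d)^j$ such that, for every polynomial $f$ and every traceless symmetric $A$ of order $\ell$,
\[
\E\big[f(x)\la A,\cH_\ell(z)\ra\big]=\sum_{j\geq0}\kappa_{\ell,j}\big\la A\otimes I_d^{\otimes j},\E\nabla^{\ell+2j}f(x)\big\ra .
\]
\end{lemma}

\begin{proof}
By comparing Taylor coefficients in $t$, it suffices to treat $f_t(x)=e^{\la t,x\ra-\|t\|^2/2}$, for which $\E\nabla^nf_t=t^{\otimes n}$. The polynomial $P(x)=\la A,x^{\otimes\ell}\ra$ is harmonic, and
\[
\la A,\cH_\ell(z)\ra\ \propto\ P(x)\|x\|^{-\ell}\ \propto\ P(x)\int_0^\infty u^{\ell/2-1}e^{-u\|x\|^2/2}\,du .
\]
Completing the square and using the mean value property,
\[
\E\big[f_t(x)P(x)e^{-u\|x\|^2/2}\big]=(1+u)^{-d/2-\ell}\,e^{-\frac{u}{1+u}\|t\|^2/2}\,P(t).
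\]
Substitute $B=u/(1+u)$. The left side of the claim becomes $\kappa_{\ell,0}P(t)\,\E e^{-B\|t\|^2/2}$, where $B\sim\mathrm{Beta}(\frac\ell2,\frac{d+\ell}2)$ and $\kappa_{\ell,0}>0$ does not depend on $A$. This proves the identity, with
\[
\frac{|\kappa_{\ell,j}|}{\kappa_{\ell,0}}=\frac{\E B^j}{2^jj!}=\prod_{i<j}\frac{\ell/2+i}{(i+1)(d+2\ell+2i)}\leq(\ell/d)^j.
\]
Taking $f=P$ and applying Cauchy--Schwarz gives $\kappa_{\ell,0}\,\ell!\leq\sqrt{\ell!}$, so $\kappa_{\ell,0}\leq1$.
\end{proof}

\section{Lower bound for structured circuits}\label{app:circuit}

Let $\Gamma$ be a multigraph with $s$ vertices, none of them isolated, with $n$ legs and $L$ loops. Suppose that $v$ meets at most $\ell_v$ edges other than loops. A \emph{placement} $(i,c)$ gives distinct samples $i_v\in[m]$ to the vertices and coordinates $c_e\in[d]$ to the edges. The leg of $e$ at $v$ then points to the entry $x_{i_v,c_e}$, and so sits at a leaf of the tree. No leaf carries legs of two different vertices.

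\subsection{Cutting the tree}

Given a placement, we may \emph{select} nodes of the tree by two kinds of moves.
\begin{itemize}
\item A \emph{pin} selects a leaf that carries all legs of some vertex. That vertex is then pinned.
\item A \emph{split} selects a child of a node $a$, where both children of $a$ have legs below them.
\end{itemize}
Selecting $k$ nodes divides the leaves into $k+1$ \emph{pieces}, possibly empty. A leaf belongs to the piece of the lowest selected node at or above it, and to a last piece if there is none. Let $k'$ count the unpinned vertices whose legs all lie in one piece. Let $k''$ count the non-loop edges whose two legs lie in one piece.

\begin{lemma}[Cutting lemma]\label{lem:cut}
For every placement one can select $k\leq s$ distinct nodes so that
\[
T^km^{k'}d^{k''}\leq\prod_vd^{\ell_v}\max\big(\vartheta_{\ell_v},\vartheta_{\ell_v}^{1/3}\big).
\]
\end{lemma}

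\begin{proof}
Write $t=\log_dT$, $\mu=\log_dm$, $B=(1-\gamma)\mu+\gamma t\geq0$ and $h_v=(2+\gamma)\ell_v/4$. Then $\log_d\vartheta_{\ell_v}=B-h_v$.

\medskip\noindent\textbf{Step 1: Retiring vertices in groups.}
Initially all vertices are live. A non-loop edge is live while both its endpoints are. Among the live vertices, take one, $u$, for which the lowest common ancestor $a$ of its legs is deepest. If $a$ is a leaf, the \emph{candidate} is $a$. Otherwise the candidate is a child of $a$ that lies above at least half of those legs of $u$ that belong to live edges.

The \emph{group} consists of the $g\geq1$ live vertices with a leg below the candidate. It contains $u$. If $a$ is a leaf, then $g=1$ and selecting the candidate pins $u$. Otherwise every member also has a leg that is not below the candidate, by the choice of $u$. Selecting the candidate then spreads each member over at least two pieces.

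Let $e$ be the number of live edges meeting the group. Let $f$ be the number of these with exactly one leg below the candidate. Select the candidate if $t-f\leq g\mu$. In either case, retire the whole group and repeat. No node is a candidate twice, since no live vertex has a leg below it afterwards.

Each non-loop edge is counted in exactly one value of $e$, so $\sum e\leq\frac12\sum_v\ell_v$. Therefore
\begin{align}
kt+k'\mu+k''&\leq\sum_{\text{groups}}\big[\min(t-f,g\mu)+e\big]\notag\\
&\leq\sum_{\text{groups}}\underbrace{\big[\min(t-f,g\mu)+\gamma e/2\big]}_{=:\,\mathrm{cost}}+\sum_v(\ell_v-h_v).\label{eq:total}
\end{align}

\noindent\textbf{Step 2: The cost of a group.}
Bound the minimum by the average that gives weight $\frac{g\gamma}{1+(g-1)\gamma}\geq\gamma$ to $t-f$. This yields
\[
\mathrm{cost}\leq\frac{gB}{1+(g-1)\gamma}+\gamma\Big(\frac e2-f\Big).
\]
We claim that there are $\alpha_v\in[\frac13,1]$ with
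\begin{equation}\label{eq:group}
\mathrm{cost}\leq\sum_{v\in\text{group}}\big[\alpha_vB+(1-\alpha_v)h_v\big].
\end{equation}

\emph{Case $g=1$.} No other live vertex has a leg below the candidate, so $f\geq e/2$. Take $\alpha_u=1$.

\emph{Case $g=2$.} Let the group be $\{u,v\}$. Suppose $u$ meets $e_u$ live edges, of which $e_{uv}$ go to $v$. Then $e\leq e_u+\ell_v-e_{uv}$. Also $f\geq e_u/2-e_{uv}$ and $f\geq0$, so $f\geq e_u/4-e_{uv}/2$. Hence $e/2-f\leq\ell_u/4+\ell_v/2$. Take $\alpha_u=\frac2{2+\gamma}$ and $\alpha_v=\frac{2-\gamma}{2+\gamma}$. Then $(1-\alpha_u)h_u=\gamma\ell_u/4$ and $(1-\alpha_v)h_v=\gamma\ell_v/2$. Finally $\frac2{1+\gamma}\leq\frac{4-\gamma}{2+\gamma}=\alpha_u+\alpha_v$, because $\gamma^2\leq\gamma$.

\emph{Case $g\geq3$.} Use $e/2-f\leq\sum_v\ell_v/2$ and take every $\alpha_v=\frac{2-\gamma}{2+\gamma}$. This is at least $\frac1{1+2\gamma}$, again because $\gamma^2\leq\gamma$.

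Inserting \eqref{eq:group} into \eqref{eq:total} gives $kt+k'\mu+k''\leq\sum_v[\ell_v+\alpha_v(B-h_v)]$, which proves the lemma.
\end{proof}

\subsection{Sums of Hermite coefficients}

Fix the labels. In this subsection, expectations and norms refer to standard Gaussian entries. Let $\partial_{i,c}$ be the product, over all legs, of the derivative in the entry to which the leg points.

\begin{lemma}\label{lem:sum}
If $F$ is as in Theorem \ref{thm:circuit} and $n\leq D$, then
\[
\sum_{(i,c)}\big|\E\,\partial_{i,c}F\big|\leq(20D^2)^n\,d^{L/2}\,\|F\|\prod_vd^{\ell_v/2}\max\big(\vartheta_{\ell_v}^{1/2},\vartheta_{\ell_v}^{1/6}\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cut} to each placement. This gives a sequence $S$ of $k$ moves. It also gives a \emph{pattern}, which records $k$, the number of the piece containing each leg, and the set of pinned vertices. The pattern determines $k'$ and $k''$. There are at most $(s+1)^{n+1}2^s\leq(8D)^n$ patterns. We first fix the pattern and $S$.

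\medskip\noindent\textbf{Step 1: Low rank across the selected nodes.}
For a node $a$, let $N_a$ be the projection onto the Hermite monomials that involve some entry below $a$. To a pin at $a$ associate the projection $N_a$. To a split at $a$, with children $a',a''$, associate $N_{a'}N_{a''}$. In both cases call $r_a$ the weight of the move. Let $\Pi_S$ be the product of these commuting projections, and let $r_S$ be the product of the weights.

By Gaussian integration by parts, $\E\,\partial_{i,c}F$ is the inner product of $F$ with a Hermite monomial. For our placements $\Pi_S$ fixes that monomial, so we may replace $F$ by $\Pi_SF$.

We claim that $\Pi_SF$ has rank at most the weight of the move across each selected node. Here the rank is that of a function of two arguments: the entries below the node, and the others. By induction towards the root, $F\in W_a\otimes L^2(\text{entries not below }a)$ for every $a$. If $a$ is a leaf, then $\dim N_aW_a\leq r_a$. If $a$ has children, then $N_{a'}N_{a''}$ annihilates $W_{a'}$ and $W_{a''}$, so
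\[
N_{a'}N_{a''}W_a\subseteq N_{a'}U'\otimes N_{a''}U''.
\]
This gives the rank bound after applying the projection of that one move. Next, $N_aN_{\tilde a}=N_a$ whenever $a$ is below $\tilde a$. So $\Pi_S$ is the product of the $N_a$ over the lowest nodes that occur in it. No selected node is strictly below one of these. Hence $\Pi_S$ acts as a tensor product across each selected node, and does not increase the rank.

\medskip\noindent\textbf{Step 2: Decomposition into products.}
Take the singular value decomposition across a lowest selected node, of weight $r$. The singular values sum to at most $\sqrt r\,\|\Pi_SF\|$. Each outer singular vector is obtained by integrating out entries that lie on one side of every other selected node. It therefore inherits the other rank bounds. Iterating,
\[
\Pi_SF=\sum_\alpha t_\alpha\prod_{j=0}^k\psi_{\alpha,j},\qquad \sum_\alpha|t_\alpha|\leq\sqrt{r_S}\,\|\Pi_SF\|,
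\]
where $\psi_{\alpha,j}$ has unit norm and depends only on the entries of piece $j$.

\medskip\noindent\textbf{Step 3: One product.}
Let piece $j$ contain $n_j$ legs. Let $f_j$ be the absolute value of the expected derivative of $\psi_{\alpha,j}$ along these legs, viewed as an array in the indices $i_v,c_e$ attached to them. Then $|\E\,\partial_{i,c}\prod_j\psi_{\alpha,j}|=\prod_jf_j$, and $\|f_j\|_2^2\leq\|\E\nabla^{n_j}\psi_{\alpha,j}\|^2\leq n_j!$.

The sample of a pinned vertex is determined by $S$ and the pattern. Among the other indices, only $k'$ sample indices and at most $k''+L$ coordinate indices appear in a single array. By \eqref{eq:CS}, the sum of $\prod_jf_j$ over our placements is at most $D^{n/2}(m^{k'}d^{k''+L})^{1/2}$.

\medskip\noindent\textbf{Step 4: Summing over $S$.}
We have $\sum_Sr_S\leq(2T)^k$. A Hermite monomial of degree at most $D$ involves at most $D$ leaves. It therefore involves both children of at most $D-1$ nodes, and survives the projections of at most $3D$ moves. Thus $\sum_S\|\Pi_SF\|^2\leq(3D)^k\|F\|^2$, and by Cauchy--Schwarz
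\[
\sum_S\sqrt{r_S}\,\|\Pi_SF\|\leq(6DT)^{k/2}\|F\|.
\]
Each pattern that occurs contributes at most $(\sqrt6D)^nd^{L/2}\|F\|(T^km^{k'}d^{k''})^{1/2}$. Lemma \ref{lem:cut} and $8\sqrt6\leq20$ finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:circuit}}

Condition on the labels, which have the same law under both hypotheses. Subtract from $F$ its conditional null mean, which does not change the size. Put $\bar\xi_\ell=\max_{i\leq m}\|\Xi_\ell(y_i)\|$.

Given $R$, the samples are independent. By \eqref{eq:onesample} and Lemma \ref{lem:radial}, the planted expectation over sample $i$ acts on a polynomial $f$ as
\[
f\ \mapsto\ \E_0f+\sum_{\ell\geq1}\sum_{j\geq0}\kappa_{\ell,j}\big\la R^{\otimes\ell}\Xi_\ell(y_i)\otimes I_d^{\otimes j},\E_0\nabla^{\ell+2j}f\big\ra .
\]
Multiply these operators over $i$ and average over $R$ with Lemma \ref{lem:graph}. The conditional planted mean of $F$ is then at most, in absolute value,
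\[
\sum_{s=1}^D\frac1{s!}\sum_{(\ell_v,j_v)_{v\leq s}}\ \sum_\pi\ 2\Big(\frac Dd\Big)^{L(\pi)/2}\prod_v\Big[\bar\xi_{\ell_v}d^{-\ell_v/2}\Big(\frac Dd\Big)^{j_v}\Big]\sum_{(i,c)}\big|\E_0\partial_{i,c}F\big| .
\]
The last sum is over placements of the multigraph of $\pi$ with $j_v$ extra loops at $v$. Only graphs with $\sum_v(\ell_v+2j_v)\leq D$ contribute.

Now apply Lemma \ref{lem:sum}. Each extra loop contributes a factor $(D/d)(20D^2)^2\sqrt d\leq1/2$, so the sum over $j_v$ gives at most $2$. The loops of $\pi$ contribute $D^{L(\pi)/2}\leq\prod_vD^{\ell_v/4}$. The number of matchings is at most $\prod_vD^{\ell_v/2}$. The conditional mean is therefore at most
\[
\|F\|\sum_{s=1}^D\frac{\bar\eta^{\,s}}{s!},\qquad \bar\eta=\sum_{\ell\leq D}(80D^3)^\ell\,\bar\xi_\ell\max\big(\vartheta_\ell^{1/2},\vartheta_\ell^{1/6}\big).
\]
Finally, average over the labels with Cauchy--Schwarz. The expected conditional variance is at most the null variance of the original statistic. Also $\|\bar\xi_\ell\|_{L^{2D}}\leq m^{1/p}\|\Xi_\ell\|_{L^p}\leq e\|\Xi_\ell\|_{L^p}$, so $\|\bar\eta^{\,s}\|_{L^2}\leq\eta^s$ for $s\leq D$. \qed

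\section{Lower bound for query programs}\label{app:query}

Since $\zeta(1)=m$ is fixed, we regard $\Theta$ as a polynomial in the restriction of $\zeta$ to the mean-zero part of $\cF$. Choose a real $L^2(\P_0)$-orthonormal basis of that part. Let $k_X\in\R^N$ list its values at a sample $X=(y,z)$. Then
\[
F=\Theta\Big(\sum_{i\leq m}k_{X_i}\Big),\qquad\E_0k_X=0,\qquad\E_0k_Xk_X^{\top}=I .
\]
We subtract a constant so that $\E_0F=0$.

The program makes sense for every $\zeta\in\C^N$. Pairings $\la\cdot,\cdot\ra$ below are bilinear, and we identify $g\in\C^N$ with the function $X\mapsto\la g,k_X\ra$. The bound defining $K$ extends to complex functions, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|g_1\cdots g_n\|_{L^2(\P_0)}\leq K^n\prod_j\|g_j\|\qquad(n\leq D).
\end{equation}
Let $G$ be a standard circular complex Gaussian vector. Define
\[
W_\tau(\zeta)^2=\E|\Theta(\zeta+\sqrt\tau G)|^2=\sum_{j=0}^D\frac{\tau^j}{j!}\|\nabla^j\Theta(\zeta)\|^2 .
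\]

\subsection{Derivatives of a query program}

For an $n$-linear form $\Lambda$ on $\C^N$, let $\Lambda[g]_j$ be the form obtained by putting $g$ in slot $j$. Define $V(\Lambda)=|\Lambda|$ for $n=0$, and recursively
\[
V(\Lambda)^2=\max_j\ \sup_B\ \E\,V\big(\Lambda[BG]_j\big)^2 ,
\]
where $B$ ranges over matrices with $\|B\|_{\mathrm{op}}\leq1$ and rank at most $q$. In words, an adversary fills the slots one at a time, in an adaptive order, with Gaussian vectors from adaptively chosen $q$-dimensional subspaces. By induction, $V$ is a seminorm, and it does not increase when the slots are composed with contractions.

\begin{lemma}\label{lem:derivative}
For all $\zeta\in\C^N$, $\tau>0$ and $1\leq n\leq D$,
\[
\big|\la\nabla^n\Theta(\zeta),\Lambda\ra\big|\leq(D^3/\tau)^{n/2}\,V(\Lambda)\,W_\tau(\zeta).
\]
\end{lemma}

\begin{proof}
We show by induction on $n\geq0$ that the left side is at most $n!\,\eps^{-n}V(\Lambda)W_{n\eps^2}(\zeta)$ for every $\eps>0$. The lemma follows by taking $\eps^2=\tau/n$. The case $n=0$ is an equality.

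Let $Z\subseteq\C^N$ be the common kernel of the $q$ queries made on input $\zeta$. On input $\zeta+h$ with $h\in Z$, the program makes the same queries and receives the same answers. So $\nabla^n\Theta(\zeta)$ vanishes on $Z^{\otimes n}$.

Let $P$ be the Hermitian projection onto $Z^\perp$, which has rank at most $q$. Let $\Lambda_j$ be the tensor $\Lambda$ with $I-P$ applied to its first $j-1$ modes, and let $P_j$ denote $P$ acting on mode $j$. Telescoping gives
\[
\la\nabla^n\Theta(\zeta),\Lambda\ra=\sum_{j=1}^n\la\nabla^n\Theta(\zeta),P_j\Lambda_j\ra .
\]
Put $g=PG$. By circular symmetry, every polynomial $\varphi$ satisfies $\E[\varphi(\zeta+\eps g)\bar g_i]=\eps\sum_l\partial_l\varphi(\zeta)P_{li}$. Hence
\[
\la\nabla^n\Theta(\zeta),P_j\Lambda_j\ra=\eps^{-1}\,\E\big\la\nabla^{n-1}\Theta(\zeta+\eps g),\Lambda_j[\bar g]_j\big\ra .
\]
Apply the induction hypothesis inside the expectation, and then Cauchy--Schwarz. By the definition of $V$ we have $\E V(\Lambda_j[\bar g]_j)^2\leq V(\Lambda)^2$. We also have $\E W_{(n-1)\eps^2}(\zeta+\eps g)^2\leq W_{n\eps^2}(\zeta)^2$. Indeed, adding the independent vector $\eps(I-P)G$ preserves the conditional mean of a polynomial, and so can only increase its second moment. Summing over $j$ completes the induction.
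\end{proof}

\begin{lemma}\label{lem:game}
\begin{itemize}
\item[(i)] If $\|\psi\|_{L^2(\P_0)}\leq1$, $n\leq D$ and $\Lambda[g_1,\ldots,g_n]=\E_0[\psi g_1\cdots g_n]$, then $V(\Lambda)\leq K^nq^{(n-1)/2}$.
\item[(ii)] Let $\pi$ be a loopless matching with degrees $\ell_v$. Give vertex $v$ a number $1\leq n_v\leq D$ of slots, and let $\phi_v$ be the product of the functions placed in them. For independent labels $y_1,\ldots,y_s$ and a function $c$ of them, let
\[
\Lambda=\E\Big[c(y_1,\ldots,y_s)\Big\la\delta_\pi,\bigotimes_v\widehat{(\phi_v)}_{\ell_v}(y_v)\Big\ra\Big].
\]
Then $V(\Lambda)^2\leq\|c\|_{L^2}^2\prod_vK^{2n_v}q^{n_v-1}\,q_\gamma\, d^{(1-\gamma)\ell_v/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Once $n-1$ slots are filled, \eqref{eq:holder} shows that the remaining linear form has norm at most $K^n\prod\|g_j\|$. This norm bounds its value $V$. Each earlier slot contributes $\E\|BG\|^2\leq q$ to $V^2$.

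(ii) Call a vertex complete when all its slots are filled. Let $o$ be the number of edges with exactly one complete endpoint. Let $\Psi$ be the contraction of $c$ with the tensors of the complete vertices: we integrate their labels and sum over the edges between them. Thus $\Psi$ is a square-integrable function of the remaining labels, with values in $(\C^d)^{\otimes o}$.

Put $\theta=(1-\gamma)/2$, and let $e_v$ be the number of empty slots of $v$. We prove by induction on the number of empty slots that the current form satisfies
\[
V^2\leq\|\Psi\|^2d^{-\theta o}\prod_{v\text{ incomplete}}\Big(K^{2n_v}q^{e_v-1}q_\gamma d^{\theta\ell_v}\prod_{g\text{ placed at }v}\|g\|^2\Big).
\]
This is an equality when no slot is empty, and it is the claim when all are. It suffices to check that filling a slot does not increase the right side in expectation. If no vertex is completed, this follows from $\E\|BG\|^2\leq q$.

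Suppose the move completes $v$, and that $j$ edges of $v$ lead to incomplete vertices. Then $o$ increases by $2j-\ell_v$, and the new contraction is $\Psi'=\mathcal CJBG$. Here $J$ maps the last function to $\widehat{(\phi_v)}_{\ell_v}$. By \eqref{eq:holder}, $\|J\|_{\mathrm{op}}\leq K^{n_v}\prod\|g\|$, the product being over the functions already placed at $v$. The map $\mathcal C$ contracts the label and the other $\ell_v-j$ legs with $\Psi$, and is the identity on the $j$ new legs. So $\|\mathcal C\|_{\mathrm{op}}\leq\|\Psi\|$ and $\|\mathcal C\|_{\mathrm{HS}}=d^{j/2}\|\Psi\|$. Consequently
\[
\E\|\Psi'\|^2=\|\mathcal CJB\|_{\mathrm{HS}}^2\leq\|J\|_{\mathrm{op}}^2\min(q,d^j)\|\Psi\|^2 .
\]
The inequality $\min(q,d^j)d^{-\theta(2j-\ell_v)}\leq q_\gamma d^{\theta\ell_v}$ completes the induction.
\end{proof}

\subsection{Comparison with the null variance}

Lemma \ref{lem:derivative} involves values of $\Theta$ at complex points. We now bound these by its values on real data. Set $\tau=m/(8D)$, so that the hypothesis of Theorem \ref{thm:query} reads $\tau\geq400K^4D^8q$. For null samples, write
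\[
\Sigma_n=\sum_{i\leq n}k_{X_i},\qquad\Phi_n(t)=\E\,W_t(\Sigma_n)^2 .
\]

\begin{lemma}\label{lem:variance}
For $m-D\leq n<m$, we have $\Phi_n(\tau)\leq3\,\E_0F^2$.
\end{lemma}

\begin{proof}
The function $\Phi_n$ is a polynomial of degree at most $D$ with nonnegative coefficients. Hence it is convex on $t\geq0$, $\Phi_n(\tau+\tau/D)\leq e\,\Phi_n(\tau)$, and $\tau\Phi_n'(\tau)\leq D\Phi_n(\tau)$. Moreover $\Phi_n'(t)=\E\|\nabla\Theta(\Sigma_n+\sqrt tG)\|^2$.

Write $\Theta(\zeta+k_X)=\Theta(\zeta)+\la\nabla\Theta(\zeta),k_X\ra+\mathrm{Rem}(\zeta,X)$, and let $\beta=K^2D^4/\tau$. Test each Taylor term of the remainder against a unit $\psi\in L^2(\P_0)$. Lemma \ref{lem:derivative} at variance $\tau/D$ and Lemma \ref{lem:game}(i) give
\[
\|\mathrm{Rem}(\zeta,\cdot)\|_{L^2(\P_0)}\leq\sum_{j\geq2}\frac{\beta^{j/2}q^{(j-1)/2}}{j!}\,W_{\tau/D}(\zeta)\leq\beta\sqrt q\,W_{\tau/D}(\zeta)\leq\frac{W_{\tau/D}(\zeta)}{20\sqrt\tau}.
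\]
Take $\zeta=\Sigma_n+\sqrt tG$ with $t\in\{0,\tau\}$, and $X=X_{n+1}$. The remainder has $L^2$ norm at most $\frac1{10}\sqrt{\Phi_n(\tau)/\tau}$, and the linear term has $L^2$ norm $\sqrt{\Phi_n'(t)}$. Therefore
\begin{equation}\label{eq:step}
\Big|\sqrt{\Phi_{n+1}(t)}-\sqrt{\Phi_n(t)}\Big|\leq2\sqrt{D\Phi_n(\tau)/\tau}\leq\frac{\sqrt{\Phi_n(\tau)}}{10D}.
\end{equation}

For fixed $G$, the function $\Theta(\Sigma_{n+1}+\sqrt\tau G)$ is symmetric in the $n+1$ samples. It is a sum of terms that each involve at most $D$ of them. By the Efron--Stein decomposition, its variance over $X_{n+1}$ has expectation at most $\frac D{n+1}\Phi_{n+1}(\tau)\leq\Phi_{n+1}(\tau)/(4\tau)$. The same quantity for the linear term is $\Phi_n'(\tau)$. The triangle inequality and \eqref{eq:step} give
\[
\sqrt{\tau\Phi_n'(\tau)}\leq\tfrac12\sqrt{\Phi_{n+1}(\tau)}+\tfrac1{10}\sqrt{\Phi_n(\tau)}\leq0.65\sqrt{\Phi_n(\tau)} .
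\]
By convexity, $\Phi_n(0)\geq\Phi_n(\tau)-\tau\Phi_n'(\tau)\geq\Phi_n(\tau)/2$.

Now \eqref{eq:step} at $t=0$ gives $\sqrt{\Phi_{n+1}(0)}\geq(1-\frac{\sqrt2}{10D})\sqrt{\Phi_n(0)}$. After at most $D$ steps, $\sqrt{\Phi_m(0)}\geq0.85\sqrt{\Phi_n(0)}$. Since $\Phi_m(0)=\E_0F^2$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:query}}

Put $\Delta_R=\P_R-\P_0$ and expand $(\P_0+\Delta_R)^{\otimes m}$. Then expand $\Theta$ in a Taylor series around the sum of the null samples. Since $\Delta_R$ has total mass zero, every sample drawn from it must appear in the Taylor term. The planted mean of $F$ thus equals
\[
\sum_{s=1}^D\binom ms\sum_{\substack{n_1,\ldots,n_s\geq1\\ n=\sum_vn_v\leq D}}\frac1{\prod_vn_v!}\,
\E\Big\la\nabla^n\Theta(\Sigma_{m-s}),\ \E_R\bigotimes_v\int k_X^{\otimes n_v}\,d\Delta_R\Big\ra .
\]
As a multilinear form, the tensor on the right is $\E_R\prod_v\int\phi_v\,d\Delta_R$.

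By \eqref{eq:onesample} and Lemma \ref{lem:graph}, this is a sum of forms as in Lemma \ref{lem:game}(ii). The sum runs over degrees with $\sum_v\ell_v\leq D^2$ and over at most $\prod_vD^{\ell_v}$ matchings. Matchings with a loop contribute zero, because the tensors $\hat\phi_\ell$ are traceless. The coefficients satisfy $\|c\|_{L^2}\leq2\prod_v(\lambda_{\ell_v}/d^{\ell_v})^{1/2}$.

By Lemmas \ref{lem:derivative}, \ref{lem:game} and \ref{lem:variance},
\[
\Adv(F)\leq2\sqrt3\sum_{s\geq1}\frac1{s!}\bigg[m\sum_{j\geq1}\Big(\frac{K^2D^3}{\tau}\Big)^{j/2}q^{(j-1)/2}\sum_{\ell\leq D^2}D^\ell\Big(\frac{q_\gamma\lambda_\ell}{d^{(1+\gamma)\ell/2}}\Big)^{1/2}\bigg]^s .
\]
The series in $j$ is at most twice its first term, hence at most $6KD^2/\sqrt m$. So the bracket is at most $\eta$. \qed

\section{Graph tests}\label{app:tests}

Fix a loopless multigraph $\Gamma=(V,E)$ with degrees $\ell_v\geq1$, and call each edge \emph{thick} or \emph{thin}. Give the edges disjoint sets of coordinates $C_e$, of size $\lfloor d/|E|\rfloor$ for thick edges and $1$ for thin edges. Tag each sample with a uniformly random vertex, and set
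\[
\hat T_v=\frac{|V|}m\sum_{i:\ \mathrm{tag}(i)=v}\mathrm{sign}\big(\xi_{\ell_v}(y_i)\big)\bigotimes_{e\ni v}x_{i,C_e},
\]
with $\mathrm{sign}(0)=1$. Let $F_\Gamma$ be the contraction of these tensors along the edges of $\Gamma$. In a query program we use $x_i=\rho_iz_i$ with $\rho_i=\sqrt d$.

\begin{proposition}\label{prop:test}
Consider a SIM satisfying Assumption \ref{ass}, and let $m=\lceil d^\mu\rceil$.
\begin{itemize}
\item[(i)] Suppose that every nonempty $U\subseteq V$ satisfies
\[
\Delta(U):=\sum_{v\in U}(\mu-b_{\ell_v}-\ell_v)+\#\{\text{thick edges meeting }U\}>0 .
\]
Then $\Adv(F_\Gamma)\to\infty$, and thresholding $F_\Gamma$ gives vanishing error probabilities.
\item[(ii)] Suppose that the thick edges form a forest once parallel edges are merged into bundles, and that each bundle has at most $j$ edges. Then $F_\Gamma$ is computed by a program with $O(d^j)$ queries and bounded $(D,K)$. It is also computed by a structured circuit of size $O(md^{\lceil j/2\rceil}+d^j)$.
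\end{itemize}
\end{proposition}

\begin{proof}
(i) Condition on the tags and on the hidden direction $w$. Each tag is used $(1+o(1))m/|V|$ times with high probability. A product of $\ell$ distinct coordinates is a harmonic polynomial. The Funk--Hecke formula therefore gives
\[
\E\big[\mathrm{sign}(\xi_\ell(y))\,x_{c_1}\cdots x_{c_\ell}\big]=\frac{\E[\rho^\ell]\,\|\xi_\ell\|_{L^1}}{Q_\ell(1)}\,w_{c_1}\cdots w_{c_\ell}.
\]
Both $\E[\rho^\ell]$ and $Q_\ell(1)$ are of order $d^{\ell/2}$. By Assumption \ref{ass} and $\|\xi\|_1\geq\|\xi\|_2^3/\|\xi\|_4^2$, the coefficient is $d^{-b_\ell/2+o(1)}$.

Under either hypothesis, distinct monomials are orthogonal and have second moment at most $1$. Thus
\[
\hat T_v=\beta_v\bigotimes_{e\ni v}w_{C_e}+Z_v,\qquad \beta_v=d^{-b_{\ell_v}/2+o(1)},
\]
where the $Z_v$ are independent, centered, and have covariance $O(1/m)$ in operator norm.

Expand $F_\Gamma=\sum_UF_U$, where $U$ is the set of vertices at which $Z_v$ is used. Then $F_\emptyset=\prod_v\beta_v\prod_e\|w_{C_e}\|^2\geq0$. Writing $\partial U$ for the edges with exactly one endpoint in $U$,
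\[
\frac{\E F_U^2}{F_\emptyset^2}\leq O(1)\prod_{v\in U}\frac1{m\beta_v^2}\ \prod_{e\subseteq U}\frac{|C_e|}{\|w_{C_e}\|^4}\ \prod_{e\in\partial U}\frac1{\|w_{C_e}\|^2}.
\]
With high probability $\|w_{C_e}\|^2=|C_e|\,d^{-1+o(1)}$ for all $e$, and then the right side is $d^{-\Delta(U)+o(1)}$. So under the planted law, with high probability, $F_\Gamma=(1+o(1))F_\emptyset=d^{a+o(1)}$ for a deterministic exponent $a$. Its mean is $\E F_\emptyset\geq d^{a-o(1)}$. Under the null only $F_V$ remains, with mean zero and variance at most $d^{2a-\Delta(V)+o(1)}$. Both claims follow.

(ii) Root each tree of the forest and contract from the leaves upwards. Each vertex passes to its parent a tensor with at most $d^j$ entries. Each entry is one query, whose coefficients are multilinear in the tensors of the children. The features are monomials of bounded degree times a sign and a tag indicator, so $D$ and $K$ are bounded.

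For the circuit, take single entries as leaves. At a vertex $v$, divide each bundle into two halves with at most $\lceil j/2\rceil$ edges each. For each half $H$, a separate subtree forms the products $\prod_{e\in H}x_{i,c_e}$ for all samples $i$ with tag $v$ and all $(c_e)$.

Combine the tensor of a child with the first half of its bundle. This is a matrix product, and it leaves an array indexed by $i$ and by the second half. Combine this array with the second half to get one number per sample. Multiply these numbers over the children, and by the signs and the thin entries. Then combine with the first half of the parent bundle, and finally with its second half while summing over $i$. Every product joins disjoint subtrees, and every array has $O(md^{\lceil j/2\rceil}+d^j)$ entries.
\end{proof}

\section{Proofs for single-index models}\label{app:region}

\subsection{Proof of Theorem \ref{thm:region}}

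\paragraph*{Part (i).}
Since $\mu_\ell\geq\ell/2$, finitely many points generate $\cR_\kappa$, so it is closed. It is also convex and closed upwards. Hence for $(\mu,t)\notin\cR_\kappa$ there are $\gamma\in[0,1]$ and $\delta>0$ with
\begin{equation}\label{eq:separate}
(1-\gamma)\mu+\gamma t\leq\mu_\ell+\gamma\kappa\ell-\delta\qquad\text{for all }\ell .
\end{equation}

For circuits, \eqref{eq:separate} says that $\lambda_\ell\vartheta_\ell\leq d^{-\delta+o(1)}$ for each fixed $\ell$. As $\lambda_\ell\leq1$, we also have $\lambda_\ell\vartheta_\ell^{1/3}\leq(\lambda_\ell\vartheta_\ell)^{1/3}$. So each fixed term of $\eta$ in Theorem \ref{thm:circuit} tends to zero. For all $\ell$ beyond a constant, $\vartheta_\ell\leq d^{-\ell/4}$. Jensen's inequality and hypercontractivity give $\|\xi_\ell\|_{L^p}\leq\|Q_\ell\|_{L^p}\leq p^{\ell/2}$. These terms are therefore at most $(d^{-1/24+o(1)})^\ell$, uniformly in $\ell$, and $\eta\to0$.

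For query programs with $\mu<\mu_\star$, we use the LDP bound of \cite[Appendix C.2]{JKMS25}. It states that with $m\leq d^{\mu_\star-\Omega(1)}$ samples, every statistic of polylogarithmic degree in the $z_i$ has vanishing advantage.

If $\mu\geq\mu_\star$, then $(\mu,t)\notin\cR_{1/2}$ forces $t<\mu_\star+\ell_\star/2\leq2\mu$. Thus $q\leq m\,d^{-\Omega(1)}$, and Theorem \ref{thm:query} applies. By \eqref{eq:separate} and $q_\gamma\leq q^\gamma$, each fixed term of $\eta$ tends to zero. The terms with large $\ell$ are handled as before, using $\lambda_\ell\leq1$.

\paragraph*{Part (ii).}
Take a path on $2n$ vertices. Join consecutive vertices alternately by $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$ thick edges, starting with $\lceil\ell/2\rceil$. Join the two ends by $\lfloor\ell/2\rfloor$ thin edges. All degrees equal $\ell$.

Let $\mu=\mu_\ell+\eps$. The function $\Delta$ is additive over the maximal intervals of $U$. An interval other than the whole path meets at least $\ell|U|/2$ thick edges, so $\Delta(U)\geq\eps|U|$. For the whole path, $\Delta=2n\eps-\lfloor\ell/2\rfloor$, which is positive for a large constant $n$. Proposition \ref{prop:test} with $j=\lceil\ell/2\rceil$ gives $O(d^{\lceil\ell/2\rceil})$ queries and size $O(md^{\lceil\ell/4\rceil})$.

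For the last claim, take two vertices joined by $\ell$ thin edges, with $\mu=b_\ell+\ell+\eps$.

\paragraph*{Part (iii).}
Take a path of $n$ large vertices. Attach one small vertex to each of them, and one more to each end. Replace every edge by $k$ thick edges, so that the degrees are $3k$ and $k$.

Put $\delta=(\mu_k-\mu_{3k})/2\leq k/2$ and $\mu=\mu_{3k}+\delta+\eps$. Then
\[
\Delta(U)=\sum_{v\in U}(\mu-\mu_{\ell_v})+\tfrac12|\partial U|,
\]
which is additive over the connected components of $U$. A lone small vertex has $\Delta=\eps-\delta+k/2>0$. A component with $n'\geq1$ large vertices, including $e\leq2$ ends of the path, has at most $n'+e$ small vertices. Hence
\[
\Delta\geq n'\eps-e\delta+(2-e)k/2 .
\]
This is positive if $e\leq1$. If $e=2$, then $n'=n$, and it is positive for a large constant $n$. Proposition \ref{prop:test} with $j=k$ gives cost $O(md^{2\kappa k})$ in both classes, as required. \qed

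\subsection{Proof of Corollary \ref{cor:price}}

A point of $\cR_{1/4}$ with first coordinate $\mu_\star$ has second coordinate at least $\mu_\star+\ell_\star/4$. The region is closed, so $(\mu_\star+\eps,\mu_\star+\ell_\star/4-\delta)\notin\cR_{1/4}$ for small $\eps$. The same then holds with any smaller first coordinate. Part (i) follows from Theorem \ref{thm:region}(i), applied along subsequences on which $\log_dm$ converges.

For part (ii), take $\eps<\delta$. If $m\leq d^{\mu_\star-\eps}$, use the LDP bound. Otherwise $q\leq m\,d^{\eps-\delta}$, and Theorem \ref{thm:query} applies. In the definition of $q_\gamma$, an integer $j<\ell_\star/2$ contributes at most $d^{\gamma(\ell_\star-1)/2}$. An integer $j\geq\lceil\ell_\star/2\rceil$ contributes at most $d^{\gamma\lceil\ell_\star/2\rceil-\delta}$, which is at most $1$ for small $\gamma>0$. Therefore, for each fixed $\ell$,
\[
\log_d\frac{m\,q_\gamma\lambda_\ell}{d^{(1+\gamma)\ell/2}}\leq\eps+\mu_\star-\mu_\ell+\frac\gamma2(\ell_\star-1-\ell)+o(1).
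\]
For $\ell\geq\ell_\star$ the right side is at most $\eps-\gamma/2+o(1)$. For $\ell<\ell_\star$ we have $\mu_\ell>\mu_\star$. Choosing first $\gamma$ and then $\eps$ small makes it negative in all cases. The terms with large $\ell$ are handled as in Theorem \ref{thm:region}(i), so $\eta\to0$. \qed

\end{document}
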